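# On the Trade-Off Between Sample Size and Conservatism in Convex Chance Constrained Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how conservative the solution of a convex chance constrained problem must be, in the worst case, when it is computed from $N$ independent samples of an unknown distribution. For a violation level $\epsilon$, we measure conservatism by the factor by which the uncertainty must be inflated, in both directions about a nominal value, before a designer who knows the distribution and works at level $\epsilon/2$ pays as much. Consider $n_x$ decision variables, $n_\delta$ uncertain parameters and confidence $1-\beta$, and let $k=\epsilon N$ be at least a constant multiple of $\ln(1/\beta)$ and at most polynomial in $n_\delta$. For constraints that are jointly convex in the decision and the uncertainty, the best factor is of order $1+\min\{n_x/k,\ n_\delta/k+\sqrt{n_\delta}\}$. In particular, $O((\sqrt{n_\delta}+\ln(1/\beta))/\epsilon)$ samples give a factor $O(\sqrt{n_\delta})$ for any number of variables and constraints. The underlying method optimizes an uncertainty ellipsoid together with the decision. For separately convex constraints, the best factor is infinite when $k\ll\min\{n_x,n_\delta\}$, of order $\sqrt{n_\delta}$ when $n_\delta\ll k\ll n_x$, and one when $k\gg n_x$. The lower bounds apply to all methods.**

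***Index Terms*—Chance constrained optimization, conservatism, John ellipsoid, robust optimization, sample complexity, scenario approach.**

## I. Introduction

A chance constraint asks that a decision be safe with probability at least $1-\epsilon$. When the distribution is known only through data, the scenario approach enforces the constraint at every sample. For convex problems this takes of the order of $n_x/\epsilon$ samples [2]–[4]. The bound improves for structured constraints [5], [6], and the theory of risk certificates for scenario decisions is now very precise [7].

Margellos, Goulart and Lygeros [1] proposed to enclose the samples in a box and then solve a robust problem over the box. This takes of the order of $n_\delta/\epsilon$ samples, regardless of $n_x$, but their experiments show that the solution becomes conservative as $n_\delta$ grows. Other methods remove the dimension from the coefficient of $1/\epsilon$ altogether by calibrating one scalar [8]–[10]. Feasibility alone is therefore cheap. The question left by [1] is what must be paid in cost for using few samples.

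We answer this question with matching upper and lower bounds, for convex problems, arbitrary distributions and sample sizes with $\epsilon N$ polynomial in $n_\delta$. As in robust optimization [11], conservatism is measured by an inflation factor on the uncertainty, here taken symmetrically about a nominal value. There are three main findings.

1. For constraints that are convex in the uncertainty, exactly the explicit sample size of [1] suffices for a factor $\sqrt{2n_\delta}$ relative to the robust problem over the true support. The box has no finite factor.
2. For jointly convex constraints, a factor of the same order needs only about $\sqrt{n_\delta}/\epsilon$ samples. This is impossible for a confidence set built from the data alone.
3. No method does better in order. For large $n_x$, the worst-case factor is inversely proportional to $N$ up to $N\approx\sqrt{n_\delta}/\epsilon$. It then stays of order $\sqrt{n_\delta}$ until $N\approx n_x/(\epsilon\sqrt{n_\delta})$, and falls to one at the sample size of the scenario approach.

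The second finding rests on a stability estimate for maximum volume inscribed ellipsoids (Lemma 1).

The closest earlier use of inflation is in [12], [13], where amplified scenarios or scaled decisions improve the dependence on $1/\epsilon$ under concentration or tail assumptions. We make no such assumptions and use inflation to improve the dependence on the dimensions. Other borrowed ideas are credited where they are used.

Section II states the problem and the main theorem. Sections III and IV give methods for separately and jointly convex constraints. Section V proves the lower bounds, completes the proof and compares the alternatives, and Section VI concludes.

## II. Problem Description

We study

$$\min_{x\in\mathcal X}\ J(x)\quad\text{subject to: }\ \mathbb P\big(g(x,\delta)\le0\big)\ge1-\epsilon. \tag{$\mathcal P_1$}$$

Here $\mathcal X\subset\mathbb R^{n_x}$ is compact and convex, $J:\mathbb R^{n_x}\to\mathbb R$ is convex, and $g=\max_j g_j:\mathbb R^{n_x}\times\mathbb R^{n_\delta}\to\mathbb R$ collects any number of constraints. The Borel probability measure $\mathbb P$ is unknown, and we observe independent samples $S=(\delta^{(1)},\dots,\delta^{(N)})$. Write $V(x)=\mathbb P(g(x,\delta)>0)$. Ties are broken lexicographically and, as is customary, all maps of the samples are taken to be measurable.

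*Assumption 1:* The function $g$ is convex in $x$ for each $\delta$, and convex in $\delta$ for each $x$.

*Assumption 2:* The function $g$ is jointly convex in $(x,\delta)$.

Assumption 1 covers bi-affine constraints, such as those in the example of [1]. The stronger Assumption 2 covers right-hand side uncertainty, and the feasibility of a linear second stage with uncertain right-hand side.

*Theorem 1 ([2], [3], in the explicit form of [4]):* Under Assumption 1, let

$$N\ge\frac1\epsilon\frac e{e-1}\Big(n_x+1+\ln\frac1\beta\Big).\tag1$$

The probability that $\min\{J(x):x\in\mathcal X,\ g(x,\delta)\le0\ \forall\delta\in S\}$ is feasible and that its solution has $V>\epsilon$ is at most $\beta$.

To quantify conservatism, place the nominal value of $\delta$ at the origin and let

$$K_x=\{\delta:\ g(x,\delta)\le0,\ g(x,-\delta)\le0\}.$$

This set is closed, convex and symmetric, so it contains the origin unless it is empty. For $\lambda\ge1$ define

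$$J^*(\alpha,\lambda)=\min\{J(x):\ x\in\mathcal X,\ \mathbb P(\lambda\delta\in K_x)\ge1-\alpha\},\tag2$$

with $\min\emptyset=\infty$. A finite minimum is attained, since the probability is upper semicontinuous in $x$ by Fatou's lemma. The sampled counterpart of (2) is

$$\min_{x\in\mathcal X}\ J(x)\quad\text{subject to: }\ g(x,\pm\lambda\delta)\le0\ \text{ for all }\delta\in S.\tag{$\mathcal P_2$}$$

Its value $J_S(\lambda)$ satisfies $J_S(\lambda)\le J^*(0,\lambda)$ almost surely.

If $g$ is even in $\delta$, or if $\delta\ge0$ and $g$ is nondecreasing in $\delta$, then $J^*(\alpha,1)$ is the optimal value of $\mathcal P_1$ at level $\alpha$. If $\mathbb P$ is symmetric, it lies between the optimal values at levels $\alpha$ and $\alpha/2$. If $J$ and $g$ are positively homogeneous and $\mathcal X$ contains $\lambda$ times a minimizer for $J^*(\alpha,1)$, then $J^*(\alpha,\lambda)\le\lambda J^*(\alpha,1)$. For linear covering problems, $\lambda$ is thus an approximation ratio.

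*Definition 1:* A *method* is a possibly randomized map from the samples to a decision $\hat x\in\mathcal X$. It may use the problem data and all parameters, but not $\mathbb P$. It may also return nothing, in which case $V(\hat x)=0$ and $J(\hat x)=\infty$. It is *$(\alpha,\lambda)$-accurate* if, for every $\mathbb P$, with probability at least $1-\beta$,

$$V(\hat x)\le\epsilon\quad\text{and}\quad J(\hat x)\le J^*(\alpha,\lambda).$$

For $i=1,2$, let $\Lambda_i$ be the infimum of those $\lambda\ge1$ for which every problem of dimensions $(n_x,n_\delta)$ satisfying Assumption $i$ has an $(\alpha,\lambda)$-accurate method with $N$ samples.

*Theorem 2:* There are universal constants $c,C>0$ with the following property. Let $\epsilon,\beta\in(0,1/5]$, $\alpha\in[0,\epsilon/2]$, $n_\delta\ge4$ and $\tau\ge1$, and suppose that $k=\epsilon N$ satisfies $C\ln(1/\beta)\le k\le n_\delta^\tau$.

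1) For jointly convex constraints,

$$c\Big(1+\min\Big\{\frac{n_x}k,\ \frac{n_\delta}k+\frac{\sqrt{n_\delta}}\tau\Big\}\Big)\le\Lambda_2\le C\Big(1+\min\Big\{\frac{n_x}k,\ \frac{n_\delta}k+\sqrt{n_\delta}\Big\}\Big).$$

2) For separately convex constraints,

$$\begin{aligned}&\Lambda_1=\infty&&\text{if }k\le c\min\{n_x,n_\delta\},\\ &c\sqrt{n_\delta}/\tau\le\Lambda_1\le\sqrt{2n_\delta}&&\text{if }Cn_\delta\le k\le cn_x,\\ &\Lambda_1=1&&\text{if }k\ge Cn_x.\end{aligned}$$

The last line is essentially classical scenario theory. We first construct methods for $\alpha=0$, and pass to $\alpha=\epsilon/2$ in Section V-B.

## III. Method A: Separately Convex Constraints

### A. Formulation

Method A solves $\mathcal P_2$ with $\lambda=\sqrt{2n_\delta}$. By convexity in $\delta$, this is the robust problem over

$$U_S=\sqrt{2n_\delta}\ \operatorname{conv}\{\pm\delta:\delta\in S\}.$$

The sample size below is the bound obtained for the box in [1, eq. (8)]. A deterministic relative of the result is the approximation of convex bodies by polytopes with few vertices [14].

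*Proposition 1:* Let $n_\delta\ge2$ and

$$N\ge\frac1\epsilon\frac e{e-1}\Big(2n_\delta-1+\ln\frac1\beta\Big).\tag3$$

Then $\mathbb P(U_S)\ge1-\epsilon$ with probability at least $1-\beta$. On this event, if $g$ is convex in $\delta$, every feasible point of $\mathcal P_2$ with $\lambda=\sqrt{2n_\delta}$ has $V\le\epsilon$.

*Proof:* Fix $r\ge1$ and points $\delta^{(1)},\dots,\delta^{(N+r)}$. For an index set $I$, let $U_I$ be the dilated hull of the corresponding points, with $U_\emptyset=\{0\}$. Call $I$ *separated* if $\delta^{(i)}\notin U_{I\setminus\{i\}}$ for all $i\in I$.

We first show that a separated set has at most $m=2n_\delta-2$ elements. Let $s=|I|\ge2$. Separation gives vectors $u_i$ with $u_i^T\delta^{(i)}=1$ and $|u_i^T\delta^{(j)}|<1/\sqrt{2n_\delta}$ for $j\in I\setminus\{i\}$. The matrix $G=(u_i^T\delta^{(j)})_{i,j\in I}$ has rank at most $n_\delta$. The standard trace bound (see [15]) gives

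$$s^2=(\operatorname{tr}G)^2\le n_\delta\|G\|_F^2<n_\delta s+s(s-1)/2,$$

so $s<2n_\delta-1$.

Call $I$ *closed* if $\delta^{(i)}\notin U_I$ for all $i\notin I$. Intersections of closed sets are closed, so every index set has a closure. For each $r$-element set $R$ whose complement $R^c$ is closed, choose an inclusion-minimal $I_R\subseteq R^c$ with closure $R^c$. This set is separated, because $\delta^{(i)}\in U_{I_R\setminus\{i\}}$ would put $i$ in the closure of $I_R\setminus\{i\}$. If $R'$ is another such set, then $I_R$ meets $R'$. Otherwise $R^c\subseteq(R')^c$, which forces $R=R'$.

The theorem of Bollobás [16] states that a family of pairs $(I_R,R)$ with $|I_R|\le m$, $|R|=r$, and $I_R\cap R'=\emptyset$ exactly when $R=R'$, has at most $\binom{m+r}r$ members. This use of it parallels [17].

Now draw the points independently from $\mathbb P$ and put $v=1-\mathbb P(U_S)$. Then $\mathbb Ev^r$ is the probability that $\{1,\dots,N\}$ is closed. By exchangeability,

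$$\mathbb Ev^r\le\binom{m+r}r\Big/\binom{N+r}r\le\binom{m+r}r\frac{r!}{N^r}.$$

Summing the exponential series gives $\mathbb Ee^{\eta Nv}\le(1-\eta)^{-m-1}$ for $0<\eta<1$. Take $\eta=1-1/e$. By Markov's inequality and (3), the probability that $v>\epsilon$ is at most $e^{m+1-\eta N\epsilon}\le\beta$. Finally, every feasible $x$ has $U_S\subseteq K_x$. □

### B. Tractability of the Method

The robust problem has $2N$ scenario constraints, whereas the box has $2^{n_\delta}$ vertices. It is convex under Assumption 1. As in [1], the guarantee itself needs no convexity in $x$, and one set $U_S$ serves all problems at once.

## IV. Method B: Jointly Convex Constraints

### A. Formulation

Under Assumption 2,

$$(1-\theta)K_x+\theta K_y\subseteq K_{(1-\theta)x+\theta y},\qquad 0\le\theta\le1.\tag4$$

Fix a budget $b$ for which the compact convex set $\mathcal X_b=\{x\in\mathcal X:J(x)\le b,\ 0\in K_x\}$ is nonempty. We use one of two rules to assign a decision $x(A)\in\mathcal X_b$ to a finite list $A$ of scenarios.

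*Ellipsoid rule.* Let $\rho=4\sqrt{n_\delta}$ and let $B$ be the Euclidean unit ball. Take $x(A)$ from the solution of

$$\max_{x\in\mathcal X_b,\ L\succ0}\ \ln\det L\quad\text{subject to: }\ LB\subseteq K_x,\quad\rho\delta\in K_x\ \text{ for all }\delta\in A.\tag{$\mathcal P_3$}$$

Optimizing an uncertainty set together with the decision appears, for a different purpose, in [18]. The volume of an inscribed ellipsoid is used as a measure of progress in [19].

Unbounded or flat sets $K_x$ are handled as follows. The set $\mathcal F=\{(x,\delta):x\in\mathcal X_b,\ \delta\in K_x\}$ is closed and convex. Its recession cone is $\{0\}\times W$, where $W$ is a subspace by symmetry. Thus membership in $K_x$ depends only on the projection onto $W^\perp$, and the sets $K_x\cap W^\perp$, $x\in\mathcal X_b$, are uniformly bounded. Let $E$ be the span of these sets. By (4), one of them has nonempty interior in $E$. In $\mathcal P_3$ we take $B$ to be the unit ball of $E$, and $L$ an operator on $E$. The problem is then feasible for $A=\emptyset$, and its maximum is attained whenever it is feasible.

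*Centroid rule.* Let $x(A)$ be the centroid of

$$Y(A)=\{x\in\mathcal X_b:\ 4\delta\in K_x\text{ for all }\delta\in A\},$$

with volume measured in the affine hull of $\mathcal X_b$.

If $\mathcal P_3$ is infeasible, or $Y(A)$ has zero volume, the corresponding rule returns $x(\emptyset)$.

A *pass* over $\delta^{(1)},\dots,\delta^{(n)}$ starts from $A=\emptyset$. At step $t$ it sets $x_t=x(A)$. If $2\delta^{(t)}\notin K_{x_t}$, the step is a *miss* and $\delta^{(t)}$ is appended to $A$. The pass returns $\bar x=\frac1n\sum_tx_t$.

Method B consists of three steps, for given $\lambda$ and $N=2n$.

1. Split $S$ into halves $S_1,S_2$ and compute $b_i=J_{S_i}(\lambda)$.
2. Set $b=\max\{b_1,b_2\}$. If $b=\infty$, return nothing.
3. Make a pass with budget $b$ over the half with the smaller $b_i$ (the first half in a tie), and return its output.

The next lemma shows that a single miss shrinks the volume of the ellipsoid by a factor exponential in $\sqrt{n_\delta}$. Its first step adapts John's optimality conditions [20].

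*Lemma 1:* Let $K,K'\subset\mathbb R^d$ be compact, convex and symmetric, with $B\subseteq K$. Suppose that no set $(1-\theta)K+\theta K'$, $0\le\theta\le1$, contains a centered ellipsoid of larger volume than $B$. If $K'$ contains a point $z$ with $r=\|z\|\ge2\sqrt d$, then every $L\succ0$ with $LB\subseteq K'$ satisfies $\ln\det L\le-r/7$.

*Proof:* Let $h,h'$ be the support functions of $K,K'$, and let $T$ be the set of unit vectors $u$ with $h(u)=1$. This set is compact. It is nonempty, since otherwise $B$ could be enlarged within $K$. We claim that there are finitely many $u_i\in T$ and $w_i>0$ with

$$\sum_iw_iu_iu_i^T=I,\qquad\sum_iw_ih'(u_i)\le\sum_iw_i=d.\tag5$$

If not, the compact convex hull of $\{(uu^T,h'(u)):u\in T\}$ is disjoint from the closed ray $\{(I/d,s):s\le1\}$. Strict separation gives a symmetric matrix $H$ and scalars $a\ge0$ and $\gamma$ with

$$u^THu-ah'(u)<\gamma<\operatorname{tr}H/d-a\qquad\text{for all }u\in T.$$

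Replacing $H$ by $H-\gamma I$, we may take $\gamma=0$. For small $t>0$, the matrix $L_t=(1-at)I+tH$ is positive definite and

$$\det L_t=1+t(\operatorname{tr}H-ad)+O(t^2)>1.$$

Uniformly over unit vectors $u$,

$$(1-at)h(u)+at\,h'(u)-\|L_tu\|=(1-at)(h(u)-1)+t\big(ah'(u)-u^THu\big)+O(t^2).$$

On an open neighborhood of $T$, the first term on the right is nonnegative and the second is at least a fixed positive multiple of $t$. Outside that neighborhood, the first term is bounded away from zero. For small $t$ the expression is therefore positive everywhere, so $L_tB\subseteq(1-at)K+atK'$. This contradicts the hypothesis and proves (5).

Put $h_i=h'(u_i)$, so that $h_i\ge\|Lu_i\|>0$. In an eigenbasis of $L$, concavity of the logarithm gives $\ln\|Lu\|\ge u^T(\ln L)u$ for unit $u$. By (5), $\ln\det L\le\sum_iw_i\ln h_i$ and $\sum_iw_i(h_i-1)\le0$. Hence

$$-\ln\det L\ge\sum_iw_i(h_i-1-\ln h_i)\ge\frac12\sum_iw_i(h_i-\sqrt2)_+,$$

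where we used $s-1-\ln s\ge\max\{0,\ s/2-\ln2\}$ and $2\ln2<\sqrt2$.

The numbers $y_i=|u_i^Tz|$ satisfy $y_i\le\min\{h_i,r\}$ and $\sum_iw_iy_i^2=r^2$. Also $(y-\sqrt2)_+\ge(y^2-2)/(r+\sqrt2)$ for $0\le y\le r$. Since $r^2\ge4d\ge4$, we conclude that

$$-\ln\det L\ge\frac{r^2-2d}{2(r+\sqrt2)}\ge\frac{r^2}{4(r+\sqrt2)}\ge\frac r7.\qquad\square$$

*Proposition 2:* Let Assumption 2 hold. Suppose that some $x^*\in\mathcal X_b$ has $\lambda\delta^{(t)}\in K_{x^*}$ for all $t=1,\dots,n$. Then a pass makes at most $D$ misses, where

$$D=\begin{cases}20n_\delta/\lambda&\text{for the ellipsoid rule, if }\lambda\ge8\sqrt{n_\delta},\\ 8n_x/\lambda&\text{for the centroid rule, if }\lambda\ge8.\end{cases}\tag6$$

*Proof:* 1) Consider the ellipsoid rule. By hypothesis, the projections of the samples onto $W^\perp$ lie in $E$. We may thus work in $E$, whose dimension is $d\le n_\delta$. If $d=0$ there are no misses, so let $d\ge1$.

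Let $(x_0,L_0)$ solve $\mathcal P_3$ for $A=\emptyset$, and put $\theta=\rho/\lambda\le1/2$. By (4), the pair

$$\big((1-\theta)x_0+\theta x^*,\ (1-\theta)L_0\big)$$

is feasible for every list $A$ that occurs in the pass. The total decrease in the value of $\mathcal P_3$ is therefore at most

$$-d\ln(1-\theta)\le1.4\,n_\delta\rho/\lambda.\tag7$$

Consider a miss at $\delta$, and let $(x,L)$ and $(x',L')$ be the solutions before and after it. Every convex combination of $x$ and $x'$ belongs to $\mathcal X_b$ and satisfies the old scenario constraints. By (4) and the optimality of $(x,L)$, the sets $K=L^{-1}K_x$ and $K'=L^{-1}K_{x'}$ satisfy the hypothesis of Lemma 1.

Since $2\delta\notin K_x\supseteq LB$, the point $z=\rho L^{-1}\delta\in K'$ has norm greater than $\rho/2\ge2\sqrt d$. Applying the lemma to the ellipsoid $L^{-1}L'B$ gives

$$\ln\det L'\le\ln\det L-\rho/14.$$

Together with (7), this bounds the number of misses by $19.6\,n_\delta/\lambda$.

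2) For the centroid rule we use a volume argument of the kind in [21]. Put $\theta=4/\lambda\le1/2$. By (4), every $Y(A)$ in the pass contains $(1-\theta)\mathcal X_b+\theta x^*$. Its volume is thus at least $(1-\theta)^{n_x}\operatorname{vol}\mathcal X_b$.

At a miss $\delta$, let $f$ be the fraction of $Y(A)$ on which $4\delta\in K_x$. Average the points $(x,\,4\delta\,\mathbf 1\{4\delta\in K_x\})\in\mathcal F$ over $x\in Y(A)$. This gives $4f\delta\in K_{x(A)}$, so $f<1/2$. Each miss thus at least halves the volume, and there are at most $-n_x\log_2(1-\theta)\le2n_x\theta$ misses. □

We now turn the bound on misses into a probabilistic guarantee, by an online-to-batch argument in the spirit of [22].

*Proposition 3:* Let Assumption 2 hold, let $\lambda$ and $D$ be as in (6), and let $N$ be even with

$$N\ge\frac4\epsilon\frac e{e-1}\Big(D+\ln\frac2\beta\Big).\tag8$$

The output of Method B always satisfies $J(\hat x)\le J_S(\lambda)$. It satisfies $V(\hat x)\le\epsilon$ with probability at least $1-\beta$.

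*Proof:* We have $b\le J_S(\lambda)$, and any returned decision lies in the convex set $\mathcal X_b$. This gives the cost bound.

Fix $i\in\{1,2\}$ and condition on $S_{3-i}$, assuming $b_{3-i}<\infty$. Consider the pass over $S_i$ with budget $b_{3-i}$, whether or not the method selects it. Let $Z_t$ indicate a miss at step $t$, and let $p_t=\mathbb P(2\delta\notin K_{x_t})$ be its conditional probability given the past. With $\eta=1-1/e$,

$$\mathbb E[e^{-Z_t}\mid\text{past}]=1-\eta p_t\le e^{-\eta p_t}.$$

Hence $\mathbb E\exp(\eta\sum_tp_t-\sum_tZ_t)\le1$. With probability at least $1-\beta/2$, therefore,

$$\eta\sum_tp_t\le\sum_tZ_t+\ln(2/\beta).\tag9$$

By a union bound over $i$, the probability that the method makes a pass violating (9) is at most $\beta$.

The selected pass has $b_i\le b$. The solution of $\mathcal P_2$ on $S_i$ can thus serve as $x^*$ in Proposition 2, and $\sum_tZ_t\le D$.

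If $2\delta\in K_{x_t}$ for at least half of the indices $t$, then $\delta\in K_{\bar x}$, by (4) and because all these sets contain the origin. Markov's inequality gives $V(\bar x)\le\frac2n\sum_tp_t$. By (8) and (9), this is at most $\epsilon$. □

For the ellipsoid rule with $\lambda=8\sqrt{n_\delta}$, condition (8) becomes

$$N\ge\frac1\epsilon\frac e{e-1}\Big(10\sqrt{n_\delta}+4\ln\frac2\beta\Big).\tag{10}$$

This depends on neither the number of variables nor the number of constraints, and it replaces the linear term in (3) by a square root.

### B. Tractability of the Method

With the ellipsoid rule, Method B solves two scenario programs and at most $D+1$ instances of the convex problem $\mathcal P_3$, each with at most $D$ scenarios. It is tractable when the robust counterpart over an ellipsoid is. For example, let $g_j(x,\delta)=f_j(x)+u_j^T\delta$ with $f_j$ convex. Then $LB\subseteq K_x$ reads $f_j(x)+\|Lu_j\|\le0$ for all $j$, with $u_j$ projected onto $E$. We make no efficiency claim for general convex $g$ or for the centroid rule.

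## V. Optimality and Discussion

### A. Lower Bounds

We combine the rare-atom construction of learning theory [23] with nearly orthogonal vectors.

*Proposition 4:* Let $\epsilon,\beta\le1/5$ and $q=\lceil20\epsilon N\rceil$. Suppose that $M\le n_x$ and that $u_1,\dots,u_M\in\mathbb R^{n_\delta}$ are unit vectors with $|u_i^Tu_j|\le\mu\le1$ for $i\ne j$. For every $\alpha\ge0$, with $1/0=\infty$:

1) $\Lambda_2\ge\frac14\min\{M/q,\ 1/\mu\}$.

2) If $M\ge4q$, then $\Lambda_1\ge1/(2\mu)$.

*Proof:* Draw $i_1,\dots,i_q$ independently and uniformly from $\{1,\dots,M\}$, and let $I$ be the set of their values. Define $\mathbb P$ as follows. With probability $1-5\epsilon$, set $\delta=0$. Otherwise draw a uniform label $l\in\{1,\dots,q\}$ and set $\delta=u_{i_l}$.

We claim that for any set $Q\subseteq\{1,\dots,M\}$ computed from the samples, with probability at least $1/4$,

$$|Q|>M/2\quad\text{or}\quad\mathbb P(\{u_i:i\notin Q\})>\epsilon.\tag{11}$$

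The expected number of labels drawn is $5\epsilon N\le q/4$. With probability at least $1/2$, at least $q/2$ labels therefore remain unseen. Condition on the labels drawn, their indices and any internal randomness. This fixes $Q$ and leaves the indices of the unseen labels independent and uniform. If $|Q|\le M/2$, then with probability at least $1/2$ at least half of these indices fall outside $Q$. They carry mass at least $5\epsilon/4$, which proves the claim.

Given a method, take $Q=\{i:g(\hat x,u_i)\le0\}$, or all indices if nothing is returned. It suffices to exhibit a problem and a number $b$ such that $J^*(0,\lambda)\le b$ for every $I$, while $J(\hat x)\le b$ implies $|Q|\le M/2$. Since $J^*(\alpha,\lambda)\le J^*(0,\lambda)$, event (11) is then a failure. Its probability is at least $1/4>\beta$ for some fixed $i_1,\dots,i_q$. Both problems below have $M$ variables, and dummy variables can be added.

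1) Let $1\le\lambda\le\frac14\min\{M/q,1/\mu\}$. Take

$$\mathcal X=[0,\lambda]^M,\quad J(x)=\sum_ix_i,\quad g_i(x,\delta)=u_i^T\delta-x_i,\quad b=M/2.\tag{12}$$

The decision with $x_i=\lambda$ on $I$ and $x_i=\lambda\mu$ elsewhere shows that $J^*(0,\lambda)\le\lambda(q+M\mu)\le b$. Every $i\in Q$ has $\hat x_i\ge1$, so $|Q|\le J(\hat x)$.

2) Let $1\le\lambda\le1/(2\mu)$. Take

$$\mathcal X=[0,2]^M,\quad J(x)=-\sum_ix_i,\quad g_i(x,\delta)=x_iu_i^T\delta-1,\quad b=-3M/2.$$

The decision with $x_i=0$ on $I$ and $x_i=2$ elsewhere shows that $J^*(0,\lambda)\le-2(M-q)\le b$. Every $i\in Q$ has $\hat x_i\le1$, so $J(\hat x)\ge|Q|-2M$. □

### B. Extension to Sampling and Discarding

To compete with decisions that are themselves allowed some violation, we discard samples at random and validate the outcomes. The idea of generating candidates from subsamples and testing them afterwards is used in [24]. The procedure takes time exponential in $k$, and we use it only for its sample size.

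*Proposition 5:* Let Assumption 1 hold, $\epsilon\le1/5$ and $n\epsilon\ge\frac32\ln(8/\beta)$. Suppose that a method with $n$ samples is $(0,\lambda)$-accurate with $(\epsilon/8,\beta/2)$ in place of $(\epsilon,\beta)$. Then there is an $(\epsilon/2,\lambda)$-accurate method with $164n$ samples.

*Proof:* From the first $4n$ samples, select $\lceil e^{3n\epsilon}\rceil$ subsets of size $n$, independently and uniformly. Run the given method on each. Accept an output if it violates at most $120n\epsilon$ of the remaining $160n$ samples. Return the cheapest accepted output, if there is one.

By Chernoff's bound, an output with $V>\epsilon$ is accepted with probability at most $e^{-5n\epsilon}$. The probability that any such output is accepted is thus at most $e^{-n\epsilon}$. This suffices if $J^*(\epsilon/2,\lambda)=\infty$.

Otherwise let $x^*$ attain $J^*(\epsilon/2,\lambda)$, and put $G=\{\delta:\lambda\delta\in K_{x^*}\}$. Except with probability $e^{-2n\epsilon/3}$, at most $4n\epsilon$ of the first $4n$ samples lie outside $G$. In that case each subset lies entirely in $G$ with probability at least $(1-4\epsilon/3)^n\ge e^{-2n\epsilon}$. Some subset then does so, except with probability $e^{-n\epsilon}$.

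Condition on the selected index sets and on which samples lie in $G$. The first subset contained in $G$ is an independent sample from $\mathbb P(\cdot\mid G)$, and under this measure $J^*(0,\lambda)\le J(x^*)$. Except with probability $\beta/2$, its output therefore costs at most $J(x^*)$ and has $V\le\epsilon/2+\epsilon/8$ under $\mathbb P$. By Chernoff's bound, this output is rejected with probability at most $e^{-4n\epsilon/3}$.

The total probability of failure is at most $\beta/2+4e^{-2n\epsilon/3}\le\beta$. □

### C. Proof of Theorem 2

*Upper bounds.* Since $J^*$ is nonincreasing in $\alpha$, we may take $\alpha=\epsilon/2$. Let $n$ be the largest even integer not exceeding $N/164$. For $C$ large, $n\epsilon\ge k/200\ge\frac32\ln(8/\beta)$. By Proposition 5, it suffices to find $(0,\lambda)$-accurate methods with parameters $(n,\epsilon/8,\beta/2)$.

With these parameters, (1) holds if $k\ge Cn_x$, and (3) holds if $k\ge Cn_\delta$. Theorem 1 and Proposition 1 then give the bounds on $\Lambda_1$. Likewise, (8) holds whenever $D\le c_0k$, for a universal $c_0>0$. Proposition 3 thus applies with either of

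$$\lambda=\max\Big\{8,\ \frac{8n_x}{c_0k}\Big\},\qquad\lambda=\max\Big\{8\sqrt{n_\delta},\ \frac{20n_\delta}{c_0k}\Big\}.$$

This gives the bound on $\Lambda_2$.

*Lower bounds.* Since $k\ge1$, we have $q\le21k$. First apply Proposition 4 to $M=\min\{n_x,n_\delta\}$ coordinate vectors, for which $\mu=0$. This gives

$$\Lambda_2\ge\frac{\min\{n_x,n_\delta\}}{84k},\tag{13}$$

and $\Lambda_1=\infty$ if $84k\le\min\{n_x,n_\delta\}$.

Next take $M=\min\{n_x,qn_\delta\}\le n_\delta^{\tau+4}$ and use the construction of DeVore [25]. Choose a prime $p\in(\sqrt{n_\delta}/2,\sqrt{n_\delta}]$, which satisfies $p\ge n_\delta^{1/4}$. Let $r=\lfloor4\tau+16\rfloor\le20\tau$. There are $p^{r+1}\ge M$ polynomials of degree at most $r$ over $\mathbb F_p$, and any two agree at no more than $r$ points. The indicator vectors of their graphs, divided by $\sqrt p$, are unit vectors in $\mathbb R^{p^2}\subseteq\mathbb R^{n_\delta}$ with $\mu\le r/p\le40\tau/\sqrt{n_\delta}$. Proposition 4 gives

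$$\Lambda_2\ge\frac14\min\Big\{\frac{n_x}{21k},\ \frac{\sqrt{n_\delta}}{40\tau}\Big\},\tag{14}$$

and $\Lambda_1\ge\sqrt{n_\delta}/(80\tau)$ if $84k\le n_x$. Combining (13), (14) and $\Lambda_2\ge1$ completes the proof. □

All vectors used here are nonnegative. The lower bound on $\Lambda_2$ therefore already holds for linear covering problems with nonnegative uncertainty, where inflating in both directions is the same as inflating in one.

### D. Comparison With Other Methods and Scope of the Results

*1) The box.* Let $\delta=\pm(1,1)$ with equal probability, and minimize $x\in[0,2]$ subject to $|\delta_1-\delta_2|\le x$. Once both values have been seen, the box of [1, Sec. III] gives cost $2$, whereas $J^*(0,\lambda)=0$ for all $\lambda$. It thus has no finite factor.

*2) Sets built from the data alone.* Suppose that a set $U$ is computed without reference to the problem, and that $84k\le n_\delta$ and $k\ge1$. Apply (11) to the $n_\delta$ coordinate vectors, with $Q=\{i:u_i\in U\}$. For some $\mathbb P$, with probability at least $1/4$, either $\mathbb P(U)<1-\epsilon$ or $U$ contains some $u_i$ with $i\notin I$. In the second case, the robust counterpart of

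$$\min\{x\in[0,1]:\ |\delta_i|\le x\text{ for all }i\notin I\}$$

has value at least $1$, while $J^*(0,\lambda)=0$. Confidence sets that ignore the problem therefore need of the order of $n_\delta/\epsilon$ samples for any finite factor. The improvement from (3) to (10) requires using the problem data.

*3) One-sided inflation.* The bounds in terms of $n_\delta$ need the symmetry in (2). Let $v_1,\dots,v_{n_x}\in\mathbb R^3$ lie on distinct extreme rays of a circular cone. There are vectors $u_i$ with $u_i^Tv_i=1$ and $u_i^Tv_j\le0$ for $j\ne i$. Repeat the argument for (12) with the atoms of $\mathbb P$ at the $v_i$. If the benchmark only requires safety at $0$ and $\lambda\delta$, the factor is at least $n_x/(4q)$, already for $n_\delta=3$.

*4) Superpolynomial sample sizes.* Let $k=n_\delta^\tau$, with $\tau$ above a universal constant. By [15, Th. 9.3], an $s\times s$ matrix with unit diagonal and other entries at most $1/\lambda$ in modulus, where $2<\lambda\le\sqrt s$, has rank at least $c'\lambda^2\ln s/\ln\lambda$. Use the dilation $\lambda=3+C'\sqrt{n_\delta/\tau}$, with $C'$ large, in the proof of Proposition 1. Separated sets then have at most $\sqrt k$ elements, so the square-root term in the upper bounds of Theorem 2 improves to $O(1+\sqrt{n_\delta/\tau})$.

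In the other direction, random sign vectors and Hoeffding's inequality give $\mu\le2\sqrt{\ln M/n_\delta}$. The term $\sqrt{n_\delta}/\tau$ in the lower bounds can thus be replaced by $\sqrt{n_\delta/(\tau\ln n_\delta)}$. The gap between the two sides is then $O(\sqrt{\ln n_\delta})$ for every $\tau$.

## VI. Conclusion

We have determined, up to constants, the worst-case trade-off between sample size and two-sided inflation for convex chance constrained problems, when $\epsilon N$ is at least of order $\ln(1/\beta)$ and at most polynomial in $n_\delta$. For problems with many variables, growth of the conservatism with $n_\delta$, observed in [1] for the box, is unavoidable for any method, and the best rate is $\sqrt{n_\delta}$. Attaining that rate takes of the order of $n_\delta/\epsilon$ samples under separate convexity and $\sqrt{n_\delta}/\epsilon$ under joint convexity.

The results are worst-case statements, and the constants have not been optimized. It remains open to close the logarithmic gap for superpolynomial sample sizes, and to attain (10) efficiently when the robust counterpart over an ellipsoid is intractable.
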